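# A Fourth-Order Guarantee for PnP, Using Thick Slices and Quaternionic Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Perspective-n-Point (PnP) problem can be reduced to minimizing a quartic form over the sphere $S^3$. Keren, Osadchy and Shahar approximated this minimum with error $O(1/n)$, by solving small semidefinite programs on $n$ pre-set slices of the sphere. We replace the slices by the wedges between them, and tilt the whole family. With $2n$ independent semidefinite programs, each having blocks of orders 24 and 18, we obtain a certified lower bound on the minimum. For every quartic form, its error is $O(1/n^4)$ times the range of the form, with any prescribed probability below one over a random tilt. A fixed finite list of tilts achieves the same rate deterministically. For general quartic forms, the exponent four is optimal among bounded-degree piecewise sum-of-squares certificates on hyperplane arrangements. A pose of the same accuracy can be found with $o(n)$ further, adaptively chosen programs. The constants in the upper bounds come from a compactness argument and are not computed.

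**Keywords:** the PnP problem; polynomial optimization; sums of squares

## 1. Introduction

In the PnP problem, a calibrated camera observes known points $p_i\in\mathbb R^3$ along unit directions $u_i$, and its rotation $R$ and translation $T$ have to be recovered. A standard cost [2] is

$$\sum_i\|(I-u_iu_i^T)(Rp_i+T)\|^2 .$$

The best $T$ depends linearly on $R$, and the entries of $R$ are quadratic forms in a unit quaternion $X=(x,y,z,w)$. What remains is to minimize a quartic form $p_4(X)$ over $S^3$.

We denote the extreme values of $p_4$ on $S^3$ by $p_{\min}$ and $p_{\max}$, and put

$$\Omega=p_{\max}-p_{\min},\qquad \omega=(x^2+y^2+z^2+w^2)^2,\qquad \|f\|=\max_{S^3}|f| .$$

Keren, Osadchy and Shahar [1] minimize $p_4$ exactly on $O(n)$ slices of the form $w=\beta z$ or $z=\beta w$. The slices are chosen before the data are seen, and can be processed in parallel. Their error estimate is $8\|B\|/n$, where $B$ is a positive semidefinite Gram matrix of $p_4$; note that $\Omega\le\|B\|$. We keep the pre-set, parallel structure and the bounded size of each subproblem, and reduce the error to $O(\Omega/n^4)$. No assumption is made on the noise, on the number of minimizers, or on their conditioning.

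Section 2 reviews the known guarantees. The algorithm and the main theorem are given in Section 3, and the proof in Section 4. Section 5 contains the matching lower bound and the recovery of the pose, and Section 6 concludes. An algebraic lemma is proved in Appendix A.

## 2. The Lasserre Hierarchy and the Slices Method

The usual relaxation seeks the largest $\gamma$ for which $p_4-\gamma\omega$ is a Sum Of Squares (SOS). This is a Semidefinite Program (SDP), and it can fail to return $p_{\min}$ [4,5]. No fixed SDP repairs this for all quartic forms: Scheiderer [7] proved that the cone of nonnegative quartic forms in four variables is not the projection of a spectrahedron. The question is therefore how fast the error can decrease with the size of the relaxation.

At level $k$, the Lasserre hierarchy [3] on $S^3$ uses a matrix of order $\Theta(k^3)$. Fang and Fawzi [8] bounded its error by $O(\Omega/k^2)$. Blomenhofer et al. [9] recently improved this to $O(\Omega/k^4)$; see also [10].

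The slices method rests on the following result, in which $v=(x^2,xy,xz,y^2,yz,z^2)$.

**Theorem 1** (Hilbert [6]). *A quartic form in $x,y,z$ is nonnegative if and only if it equals $vBv^T$ for some $B\succeq0$.*

Since the gradient on the sphere vanishes at a minimizer, the error of the slices method is actually $O(\Omega/n^2)$. No choice of slices does better. Any $n$ hyperplanes stay at distance at least $c/n$ from some $e\in S^3$, and then the form $|X|^2(|X|^2-\langle X,e\rangle^2)$, whose minimum is 0, is at least $c^2/n^2$ on every slice.

**Table 1.** Sum of the orders of the matrices that suffices for error $\varepsilon\Omega$.

| Method | Total order | Largest block |
|---|---|---|
| Lasserre hierarchy, by [8] | $O(\varepsilon^{-3/2})$ | $O(\varepsilon^{-3/2})$ |
| Slices, with the rate in [1] | $O(\varepsilon^{-1})$ | 6 |
| Lasserre hierarchy, by [9] | $O(\varepsilon^{-3/4})$ | $O(\varepsilon^{-3/4})$ |
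| Slices, with the sharp rate | $O(\varepsilon^{-1/2})$ | 6 |
| This paper | $O(\varepsilon^{-1/4})$ | 24 |

Table 1 concerns convex programs that are fixed in advance. Methods outside this class can do better. One can solve the critical point equations algebraically [11], or bisect on $\gamma$ using the theorem of Coleman and Pasechnik [12] that every nonnegative quartic form in four variables has a quadratic SOS multiplier. These methods do not give a fixed convex constraint on the coefficients of the form. In the second one, for instance, the multiplier and the form enter bilinearly.

The idea of subdividing the domain while keeping the degree fixed is known from Oishi's region-dividing approach to robust SDP [13], and from disjunctive sums of squares [14]. Our contribution is the fourth-order rate for all quartic forms on $S^3$, obtained by subdividing only one of the three coordinates.

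## 3. Solution with "Thick Slices"

For a quartic form $f$, let $f_\beta(x,y,z)=f(x,y,z,\beta z)$.

**Definition 1.** *A Gram curve of $f$ is a symmetric $6\times6$ matrix $B(\beta)$ of polynomials of degree at most six, such that $f_\beta=vB(\beta)v^T$ for all $\beta$. The form $f$ is certified on an interval $J$ if it has a Gram curve with $B(\beta)\succeq0$ for all $\beta\in J$.*

This is a semidefinite condition. By the matrix Markov–Lukács theorem [16], such a $B$ is positive semidefinite on $[\beta_0,\beta_1]$ exactly when

$$B=B_0+(\beta-\beta_0)(\beta_1-\beta)B_1, \tag{1}$$

where $B_0$ and $B_1$ are matrix sums of squares of degrees at most 6 and 4. They are described by positive semidefinite matrices of orders 24 and 18.

All the slices contain the *axis* $z=w=0$, which we now allow to move. Write $u=(x,y)$. For a $2\times2$ matrix $\Xi$, called the *tilt*, define

$$f^\Xi\big(u,(z,w)\big)=f\big(u,(z,w)+\Xi u\big).$$

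Note that $(f^\Xi)^{\Xi'}=f^{\Xi+\Xi'}$. Given $n$ and $\Xi$, the algorithm is as follows.

- Divide $[-1,1]$ into $n$ equal intervals.
- For each interval $J$, compute the supremum $\gamma_J$ of all $\gamma$ for which $p_4^\Xi-\gamma\omega^\Xi$ is certified on $J$.
- Repeat with $z$ and $w$ exchanged in $p_4^\Xi$ and $\omega^\Xi$.
- Return the smallest of the $2n$ values, denoted $\gamma_n(\Xi)$.

The $2n$ wedges cover $\mathbb R^4$, so $\gamma_n(\Xi)\le p_{\min}$ for every tilt.

**Theorem 2.** *(a) For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For every quartic form $p_4$ in four variables and every $n\ge1$, if $\Xi$ is uniformly distributed in $[-1,1]^{2\times2}$, then with probability at least $1-\delta$,*

$$0\le p_{\min}-\gamma_n(\Xi)\le\frac{C_\delta\,\Omega}{n^4}.$$

*(b) There are a finite set of tilts $\mathcal G$ and a constant $C$ such that, for all $p_4$ and $n$,*

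$$0\le p_{\min}-\max_{\Xi\in\mathcal G}\gamma_n(\Xi)\le\frac{C\,\Omega}{n^4}.$$

For each tilt in $\mathcal G$, the forms certified on all $2n$ wedges make up a convex cone. Taking the Minkowski sum of these cones gives the following.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is a cone $K_\varepsilon$ of nonnegative quartic forms in four variables, having a semidefinite representation with $O(\varepsilon^{-1/4})$ blocks of order at most 24, such that $f+\varepsilon\|f\|\omega\in K_\varepsilon$ for every nonnegative quartic form $f$.*

## 4. Approximation Quality of Thick Slices

We first reduce the problem to determinants of $2\times2$ quaternionic matrices. For these, an explicit Gram curve exists near any slice that contains a suitable line. We then show that a small tilt takes care of all the remaining slices.

### 4.1. The Defect

Let $D(f,J)$ be the infimum of all $\varepsilon\ge0$ such that some Gram curve of $f$ satisfies $B\succeq-\varepsilon I$ on $J$. Put

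$$D_s(f)=\sup_{|\tau|\le1}D(f,[\tau-s,\tau+s]),\qquad 0<s\le1 .$$

We also fix a linear map $\mathcal R$ from ternary quartic forms to symmetric matrices, such that $v\mathcal R(\Phi)v^T=\Phi$.

**Lemma 1.** *(a) $D_s$ is subadditive and positively homogeneous, and $D_s(f)\le C\|f\|$. Sums of squares are certified on every interval.*

*(b) If $\tilde f(u,z,w)=f(Au,z,w)$ and $\|A^{-1}\|\le K$, then $D_s(f)\le C_KD_s(\tilde f)$.*

*(c) For every positive definite ternary quartic form $\Phi$ there is an $\eta>0$ such that $f$ is certified on $J$ whenever $\|f_\beta-\Phi\|\le\eta$ for all $\beta\in J$.*

**Proof.** Part (a) follows from the definition, with the Gram curve $\mathcal R(f_\beta)$ giving the bound. In (b), the Gram curves of $f$ are obtained from those of $\tilde f$ by congruence with a constant matrix, whose norm is bounded in terms of $K$. For (c), apply Theorem 1 to $\Phi-c\,vv^T$ with a small $c>0$. This gives a positive definite Gram matrix $G$ of $\Phi$, and we take $B(\beta)=G+\mathcal R(f_\beta-\Phi)$. □

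### 4.2. Quaternionic Determinants

A $2\times2$ matrix over the quaternions $\mathbb H$ can be viewed as a $4\times4$ complex matrix. The determinant of the latter is the *Study determinant* [17]:

$$\operatorname{Sdet}\begin{pmatrix}a&b\\c&d\end{pmatrix}=|a|^2|d|^2-2\langle d,c\bar ab\rangle+|b|^2|c|^2 . \tag{2}$$

It is nonnegative and multiplicative, it is unchanged by exchanging the rows or the columns, and it vanishes exactly on singular matrices. We call a quartic form *determinantal* if it equals $\operatorname{Sdet}M(X)$, where $M(X)=\sum_{i=1}^4X_iM_i$ and $M_i\in\mathbb H^{2\times2}$. This class is closed under linear substitutions and positive scaling.

The next proof uses the norm-minimization idea of Kempf and Ness [18].

**Lemma 2.** *Every determinantal $f$ has a representation with $\|M\|^4\le C\|f\|$, where $C$ is absolute. In particular, the set of determinantal forms is closed.*

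**Proof.** Choose a representation that minimizes $\|M\|^2=\sum\|M_i\|_F^2$. Multiplying $M$ on either side by $e^{tN}$, with $N$ Hermitian and traceless, does not change $f$. Differentiation at $t=0$ shows that $\sum M_iM_i^*$ and $\sum M_i^*M_i$ are scalar matrices. The tuples of norm one with this property form a compact set, so it suffices to show that $\operatorname{Sdet}M\not\equiv0$ for each of them.

Otherwise, every $M(X)$ has rank at most one. Two matrices of rank one, with different images and different kernels, have an invertible sum. Hence any two nonzero $M(X)$ share their image or their kernel. It follows that all of them share an image, or all of them share a kernel. One of the two scalar matrices is then singular, which is impossible. □

**Lemma 3.** *Every nonnegative quartic form in four variables is the sum of an SOS form and at most 35 determinantal forms.*

This is a consequence of the description of the extreme nonnegative quartics by Blekherman, Hauenstein, Ottem, Ranestad and Sturmfels [15]. The deduction is given in Appendix A.

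### 4.3. Slices That Contain a Separated Line

A nonzero nonnegative binary quartic is a product of two nonnegative quadratics, which are either coprime or proportional. In the first case we call it *separated*. In the second, it is the square of a definite quadratic or the fourth power of a linear form.

**Lemma 4.** *Let $f_k\to f$ be determinantal forms, and let $s_k\to0$. Suppose that $f(x,y,z,0)$ has a separated restriction to some projective line. Then $D(f_k,[-s_k,s_k])=O(s_k^4)$.*

**Proof.** It suffices to find, within any subsequence, a further subsequence on which the bound holds. By Lemma 2, we may thus assume that the matrices representing $f_k$ converge. All constants below are independent of $k$, and we write $s=s_k$.

A fixed linear change of the slice coordinates $(x,y,z)$ acts on Gram curves by a fixed congruence. We may therefore assume that the line is $z=0$, and that the limiting slice does not vanish at $(1,0,0)$. The $\beta$-slice of $f_k$ is $\operatorname{Sdet}(xA+yA'+zA'')$, where the three matrices are affine in $\beta$, and $A$ is invertible near $\beta=0$.

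*Diagonalization on the line.* In the limit and at $\beta=0$, the complex characteristic polynomial of $T=A^{-1}A'$ is a product of two coprime real quadratics. Such a factorization persists, and is analytic, under small changes of $T$. The two corresponding spectral projectors are real polynomials in $T$, so they are quaternionic matrices of rank one. Applying them to two suitable fixed vectors gives an invertible matrix $V$, analytic in $T$, for which $V^{-1}TV$ is diagonal.

Multiply $xA+yA'+zA''$ by $(\operatorname{Sdet}A)^{1/4}V^{-1}A^{-1}$ on the left and by $V$ on the right, and exchange the columns. The $\beta$-slice of $f_k$ becomes

$$\operatorname{Sdet}\begin{pmatrix}az&b\\c&dz\end{pmatrix}.$$

Here $a,d$ are quaternions, and $b,c$ are quaternionic linear forms in $x,y,z$. All of them depend smoothly on $\beta$ in a fixed neighborhood of 0, and their derivatives of order at most four are uniformly bounded. Exchanging both rows and columns if necessary, we assume that $r:=|a(0)|\ge|d(0)|$.

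*Approximating the direction of $a$.* View $a$ as a vector in $\mathbb R^4$. We claim that there are a number $\varepsilon\ge0$ and a symmetric $4\times4$ matrix $S(\beta)$ of degree at most three, such that for $|\beta|\le s$,

$$S\succeq0,\qquad \operatorname{tr}S=1,\qquad (1+4\varepsilon)|a|^2S\succeq aa^T,\qquad \varepsilon|a|^2|d|^2=O(s^4). \tag{3}$$

Let $L$ be a Lipschitz constant for $a$ and $d$. If $r\le2Ls$, then $a$ and $d$ are $O(s)$, and we take $S=I/4$ and $\varepsilon=3/4$.

Otherwise, $r/2\le|a|\le2r$ and $|d|\le2r$ on the interval. Since $r$ is bounded, the fourth derivative of $aa^T/|a|^2$ is $O(r^{-4})$. Its cubic Taylor polynomial $S_0$ has trace one, and approximates it in operator norm to within $\varepsilon=C(s/r)^4$. Then $S=(S_0+\varepsilon I)/(1+4\varepsilon)$ satisfies (3).

*The Gram curve.* Let $e_1,\dots,e_4$ be the standard basis of $\mathbb H$, and define the quaternionic quadratic forms

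$$Y_0=z^2d,\qquad Y_i=c\,\bar e_i\,b\quad(1\le i\le4).$$

For $i,j\ge1$ we have $\langle Y_i,Y_j\rangle=\delta_{ij}|b|^2|c|^2$. By (2) and $\operatorname{tr}S=1$, the $\beta$-slice of $f_k$ equals

$$\sum_{i,j=0}^4W_{ij}\langle Y_i,Y_j\rangle,\qquad W=\begin{pmatrix}|a|^2&-a^T\\-a&S\end{pmatrix}.$$

By (3), adding $4\varepsilon|a|^2$ to $W_{00}$ makes $W$ positive semidefinite. Expanding the $Y_i$ in the monomials $v$, we obtain a Gram matrix

$$G(\beta)=G_0(\beta)+\sum_{i,j\ge1}S_{ij}(\beta)G_{ij}(\beta)\succeq-O(s^4)I,$$

where the symmetric matrices $G_0$ and $G_{ij}$ have uniformly bounded fourth derivatives.

Replace $G_0$ and $G_{ij}$ by their cubic Taylor polynomials. Since $|S_{ij}|\le1$, the result $\tilde G$ differs from $G$ by $O(s^4)$ on the interval, and it has degree at most six. Finally, add to $\tilde G$ the image under $\mathcal R$ of the difference between the slice and $v\tilde Gv^T$. This correction also has degree at most six and size $O(s^4)$. We have obtained a Gram curve that is bounded below by $-O(s^4)I$. □

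### 4.4. Finding a Good Tilt

**Proposition 1.** *For every $\rho>0$ there is a constant $C(\rho)$ with the following property. For every determinantal $f$ and every $s\in(0,1]$, some tilt with $\|\Xi\|<\rho$ satisfies $D_s(f^\Xi)\le C(\rho)\|f\|s^4$.*

**Proof.** Call a sequence $(f_k,s_k)$ *bad* if the $f_k$ are determinantal, $f_k\to f\ne0$, and for some $\rho>0$,

$$\inf_{\|\Xi\|<\rho}D_{s_k}(f_k^\Xi)/s_k^4\longrightarrow\infty .$$

If the proposition fails, a bad sequence exists. By Lemma 1(a), $s_k\to0$, and we may assume that no $f_k$ is SOS. A sequence stays bad when we apply a small fixed tilt or pass to a subsequence, and we pass to subsequences freely.

**Step 1: We may assume that $f$ is not the fourth power of a linear form.**

Suppose that $f=l^4$. After a small tilt, and possibly an exchange of $x$ and $y$, the coefficient of $x$ in $l$ is nonzero. Completing the fourth power gives $f_k=l_k^4+h_k$, where $l_k\to l$, $h_k\to0$, and $h_k$ has degree at most two in $x$.

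Let $\lambda_k$ be the ratio of the coefficients of $y$ and $x$ in $l_k$. For $K\ge1$, consider the substitution

$$A(x,y)=(x-\lambda_kKy,\;Ky).$$

Its inverse is bounded uniformly in $k$ and $K$, and $l_k\circ A$ depends on neither $y$ nor $K$. The form $h_k\circ A$ must involve $y$, for otherwise $f_k$ would be SOS by Theorem 1. Hence we can choose $K=K_k$ so that $\|h_k\circ A\|=1$.

We have $f_k^\Xi\circ A=(f_k\circ A)^{\Xi A}$. By Lemma 1(b), a convergent subsequence of $f_k\circ A$ is again bad. Its limit is $\tilde l^{\,4}+h$, where $\tilde l$ involves $x$, and $h\ne0$ has degree at most two in $x$. This is not a fourth power, because a fourth power that involves $x^4$ is determined by its terms of degree at least three in $x$.

**Step 2: Restriction to the axis.**

A general line meets the reduced complex surface underlying $f=0$ transversally. So, after a small tilt, $\varphi(u)=f(u,0,0)$ is nonzero and is not a fourth power.

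Suppose that $\varphi$ is separated. Choose $\tau_k\to\tau$ with $D(f_k,[\tau_k-s_k,\tau_k+s_k])/s_k^4\to\infty$. Every slice contains the axis, so Lemma 4 applies to $f_k(x,y,z,w+\tau_kz)$ and gives a contradiction.

It remains to treat the case where $\varphi$ is the square of a definite quadratic.

**Step 3: A finite list of local models.**

We now identify a form with its restriction to $z=1$, and write $F_k(\beta,u)=f_k(x,y,1,\beta)$, with limit $F$. A substitution $(\beta,u)\mapsto(\tau+r\beta,u_0+ru)$ preserves certification, provided that the interval is transformed accordingly.

For a polynomial $G$ of degree at most four and a point $P\in\mathbb R^3$, define

$$r(G,P)=\max_{|\alpha|\le3}|\partial^\alpha G(P)|^{1/(4-|\alpha|)} .$$

This is a local scale of the kind used by Fefferman and Phong [19]. It is continuous in $(G,P)$, and it vanishes exactly when $G$ is a quartic form centered at $P$. In particular, $r(F_k,P)>0$ by Theorem 1. With $r=r(F_k,P)$, define the *magnification*

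$$F_k^{[P]}(Y)=r^{-4}F_k(P+rY).$$

It is determinantal, its coefficients are uniformly bounded, and it has the same quartic part as $F_k$. Moreover,

$$r(F_k^{[P]},Y)=r(F_k,P+rY)/r. \tag{4}$$

The Laplacian $\Delta_u\varphi$ is a positive definite quadratic form. For large $k$, the two affine equations $\nabla_u\Delta_uF_k=0$ therefore define a line $\Gamma_k(\beta)=(\beta,\ell_k(\beta))$, whose coefficients converge. Also, every point $P=(\beta,u)$ satisfies

$$|P-\Gamma_k(\beta)|\le C|\nabla_u\Delta_uF_k(P)|\le C'\,r(F_k,P). \tag{5}$$

Consider the univariate polynomials

$$c_{k,\alpha}(\beta)=(\partial_u^\alpha F_k)(\Gamma_k(\beta)),\qquad|\alpha|\le4 .$$

Let $\zeta_{k,1},\dots,\zeta_{k,m}$ be the complex roots of those that are not identically zero. Their number is bounded, so we may assume that it is constant. Put $P_{k,i}=\Gamma_k(\operatorname{Re}\zeta_{k,i})$, and assume that $F_k^{[P_{k,i}]}\to E_i$ for each $i$.

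If $E_i$ is a square, we record one more term. Choose a square $Q_{k,i}^2$ nearest to $F_k^{[P_{k,i}]}$, in a fixed Euclidean norm on the coefficients, and write

$$F_k^{[P_{k,i}]}=Q_{k,i}^2+\mu_{k,i}H_{k,i}, \tag{6}$$

where $H_{k,i}$ has norm one and $0<\mu_{k,i}\to0$. We may assume that $Q_{k,i}\to Q_i$ and $H_{k,i}\to H_i$. By minimality, $H_i$ is orthogonal to $Q_iq$ for every polynomial $q$ of degree at most two. Thus $Q_i$ does not divide $H_i$.

**Step 4: The choice of the tilt.**

We only use tilts of the form $G^\xi(\beta,u)=G(\beta+\xi\cdot u,u)$, with $\xi\in\mathbb R^2$. Call $Y$ a *$\xi$-contact point* of $G$ if $G(Y)=0$, and the Hessian form of $G$ at $Y$ is a positive multiple of $(\beta-\xi\cdot u)^2$. A contact point determines $\xi$ semialgebraically.

No $E_i$ has a real linear factor, since its quartic part restricts to the definite form $\varphi$. If the real zero set of $E_i$ has dimension two, then some irreducible factor changes sign. This factor has even multiplicity because $E_i\ge0$, and so $E_i$ is a square.

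Consequently, the following real sets have dimension at most one:

- the zero set of $E_i$, when $E_i$ is not a square;
- the set $Q_i=H_i=0$, when $E_i=Q_i^2$, because $Q_i$ is irreducible over $\mathbb R$ and does not divide $H_i$.

Semialgebraic maps do not increase dimension [20]. We can therefore fix an arbitrarily small $\xi$ with the following property:

$$\text{if $Y$ is a $\xi$-contact point of some $E_i$, then $E_i=Q_i^2$ and $H_i(Y)\ne0$.} \tag{7}$$

We take $|\xi|<\rho$, and so small that the quartic part $\varphi_\xi(u)$ of $F^\xi(0,u)$ is positive definite.

Since the sequence is bad, there are intervals $J_k=[\tau_k-s_k,\tau_k+s_k]$ with $D(F_k^\xi,J_k)/s_k^4\to\infty$. We shall contradict this by showing that, along a subsequence,

$$F_k^\xi+Cs_k^4\ \text{ is certified on }J_k. \tag{8}$$

**Step 5: Magnifying the offending slice.**

For large $k$, the function $r(F_k,\cdot)$ tends to infinity at infinity on the plane $\beta-\xi\cdot u=\tau_k$. Let it attain its minimum $r_k$ on this plane at $P_k$.

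Suppose first that $r_k/s_k$ is bounded. For a large constant $L$, put $R_k=Ls_k$. The coefficients of degree less than four in $R_k^{-4}F_k(P_k+R_kY)$ are $O(1/L)$. After the tilt $\xi$, its slices with $|\beta|\le1/L$ are therefore within $O(1/L)+o(1)$ of $\varphi_\xi$. Lemma 1(c), with $\Phi=\varphi_\xi+z^4$, shows that $F_k^\xi+R_k^4$ is certified on $J_k$. This is (8).

We may now assume that $\sigma_k=s_k/r_k\to0$, and that $G_k=F_k^{[P_k]}$ converges to some $G\ge0$. Statement (8) becomes

$$G_k^\xi+C\sigma_k^4\ \text{ is certified on }[-\sigma_k,\sigma_k]. \tag{9}$$

By (4), $r(G,\cdot)\ge1$ on the plane $\Pi=\{\beta=\xi\cdot u\}$. Let $\Phi(u)=G^\xi(0,u)$ be the restriction of $G$ to $\Pi$. Its quartic part is $\varphi_\xi$, so it has no real zeros at infinity. There are three cases.

*Case 1: $\Phi$ has no real zero.* Then (9) follows from Lemma 1(c).

*Case 2: $\Phi$ has a zero at which its Hessian is nonzero.* On a general line through this zero, $\Phi$ has a real root of multiplicity exactly two, so the restriction is separated. By Lemma 4, $G_k^\xi+C\sigma_k^4\,vv^T$ is certified on $[-\sigma_k,\sigma_k]$.

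Choose $c>0$ small, and then $C_1$ large, so that the homogenization of $\Phi+C_1-c\,vv^T$ is positive definite. By Lemma 1(c), $G_k^\xi+C_1-c\,vv^T$ is certified on the same interval for large $k$. Adding $C\sigma_k^4/c$ times this certificate to the previous one cancels $vv^T$. Division by $1+C\sigma_k^4/c$ gives (9).

*Case 3: $\Phi$ has a zero $u_0$ at which its Hessian vanishes.* By nonnegativity, $\Phi(u)=\varphi_\xi(u-u_0)$. This case is settled in the last step.

**Step 6: The slice touches one of the local models.**

Let $Y_0\in\Pi$ be the point corresponding to $u_0$. The Hessian of $G$ at $Y_0$ is positive semidefinite and vanishes on $\Pi$. If it were zero, nonnegativity would also remove the cubic terms, and we would have $r(G,Y_0)=0$. Hence $Y_0$ is a $\xi$-contact point of $G$. Furthermore,

$$G\text{ vanishes identically on no line through }Y_0. \tag{10}$$

Indeed, the direction of such a line would lie in the kernel of the Hessian, so the line would lie in $\Pi$. But $Y_0$ is the only zero of $G$ in $\Pi$.

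Let $\beta_k$ be the first coordinate of $P_k$. We claim that $|\zeta_{k,i}-\beta_k|=O(r_k)$ for some $i$, along a subsequence. If not, then $c_{k,\alpha}(\beta_k+r_k\beta)=(1+o(1))\,c_{k,\alpha}(\beta_k)$ for every $\alpha$ and every fixed $\beta$. Consider the identity

$$r_k^{-4}F_k\big(\Gamma_k(\beta_k+r_k\beta)+(0,r_ku)\big)=\sum_\alpha r_k^{|\alpha|-4}\,c_{k,\alpha}(\beta_k+r_k\beta)\,\frac{u^\alpha}{\alpha!}.$$

By (5), a subsequence of the left side converges to the composition of $G$ with an invertible affine map. The right side shows that this limit is independent of $\beta$. Then $G$ is constant along some direction, contrary to (10). This proves the claim.

By the claim and (5), we may assume that $(P_{k,i}-P_k)/r_k\to Y_1$. By (4),

$$r(F_k,P_{k,i})/r_k\to\lambda:=r(G,Y_1).$$

If $\lambda=0$, then $G$ is a form centered at $Y_1\ne Y_0$, and it vanishes on the line joining these two points. This again contradicts (10). Hence $\lambda>0$, and $E_i(Y)=\lambda^{-4}G(Y_1+\lambda Y)$.

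The point $Y_0$ thus corresponds to a $\xi$-contact point of $E_i$. Applying (7), and transferring (6) to the present coordinates, we obtain

$$G_k=Q_k^2+\mu_kH_k,\qquad Q_k\to Q,\quad H_k\to H,\quad 0<\mu_k\to0,\quad H(Y_0)\ne0 .$$

The Hessian of $G=Q^2$ at $Y_0$ is nonzero, so $\nabla Q(Y_0)\ne0$. Therefore $Q_k$ has real zeros tending to $Y_0$. At these zeros $H_k\ge0$, and so $H(Y_0)>0$.

On the projective closure of $\Pi$, the only real zero of $Q^2$ is $Y_0$. By compactness, $LQ^2+H$ is positive definite there for some constant $L$. Now write

$$G_k=(1-L\mu_k)\,Q_k^2+\mu_k\,(LQ_k^2+H_k).$$

For large $k$, the first term is a square, and the tilt of the second is certified on $[-\sigma_k,\sigma_k]$ by Lemma 1(c). This proves (9). Hence no bad sequence exists. □

### 4.5. Proof of Theorem 2

We use the following standard fact. Fix a semialgebraic family of subsets of the cube $[-1,1]^4$, and a number $\eta>0$. Then there is a $\rho>0$ such that every member of relative volume at least $\eta$ contains a ball of radius $\rho$. Indeed, the boundary of each member lies in an algebraic hypersurface of bounded degree, and the $\rho$-neighborhood of such a hypersurface has volume $O(\rho)$ inside the cube [21].

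By the Tarski–Seidenberg theorem [20], the sets

$$Z(g,s,C)=\{\Xi\in[-1,1]^{2\times2}:\ D_s(g^\Xi)>C\|g\|s^4\}$$

form one semialgebraic family. Let $\rho$ correspond to $\eta=\delta/70$.

Suppose that $g$ is determinantal. For $\Xi_0$ in the cube, $\|g^{\Xi_0}\|$ is at most an absolute constant times $\|g\|$. Proposition 1, applied to $g^{\Xi_0}$, shows that $Z(g,s,C)$ contains no ball of radius $\rho$ once $C$ is large in terms of $\rho$. Its relative volume is then less than $\delta/70$.

Apply Lemma 3 to $f=p_4-p_{\min}\omega$. All the summands are nonnegative, so their norms are at most $\|f\|=\Omega$. Take a union bound over the 35 determinantal summands and the two orders of $z,w$. With probability at least $1-\delta$, we get

$$D_s(f^\Xi)\le35\,C\,\Omega\,s^4\quad\text{for both orders of }z,w. \tag{11}$$

Next, $(\omega^\Xi)_\beta=|N(\beta)(x,y,z)^T|^4$, where $N$ is a $4\times3$ matrix, affine in $\beta$. Its smallest singular value is bounded below for $|\beta|\le1$ and $\Xi$ in the cube. Squaring the products of pairs of components gives a Gram curve of $\omega^\Xi$ with

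$$B_\omega(\beta)\succeq cI\qquad(|\beta|\le1), \tag{12}$$

where $c>0$ is absolute. Taking $s=1/n$ in (11), we conclude that $f^\Xi+C_\delta\Omega n^{-4}\omega^\Xi$ is certified on all $2n$ intervals. This proves (a).

For (b), take $\delta=1/2$. The sets of tilts satisfying (11) form a semialgebraic family with parameters $(f,s)$, and each has relative volume at least $1/2$. Each of them therefore contains a ball of a fixed radius. A sufficiently fine finite grid $\mathcal G$ meets every such ball. □

## 5. Further Results

### 5.1. The Exponent Is Optimal, and the Tilt Is Needed

Consider $n$ hyperplanes, defined by linear forms $l_1,\dots,l_n$ of unit length. A *piecewise certificate of order $K$* for a form $g$ consists of an identity $g=\sum_j\pi_j\sigma_j$ on each open region of the arrangement. Here each $\sigma_j$ is a sum of squares of polynomials of degree at most $K$, and each weight $\pi_j$ is a product of at most $K$ factors of the form $|l_i|^{\pm1}$ or $|X|^{\pm1}$.

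Substituting $\beta=w/z$ in (1) shows that our certificates have order 8, with $O(n)$ hyperplanes. The same holds when the tilts in $\mathcal G$ are combined.

**Theorem 3.** *(a) For every $K\ge2$ there is a $c_K>0$ with the following property. For every probability distribution on arrangements of $n$ hyperplanes, there is a quartic form $p_4$ with $p_{\min}=0$ and $\Omega=1$ such that, with probability at least $1/2$, the form $p_4+c_Kn^{-4}\omega$ has no piecewise certificate of order $K$.*

*(b) For every fixed tilt $\Xi$ there is a $c>0$ such that, for each $n$, some quartic form with $\Omega=1$ satisfies $p_{\min}-\gamma_n(\Xi)\ge c/n^2$.*

The proof shrinks a non-SOS form until it fits inside one region. Local obstructions of this kind also underlie the negative results in [7,9].

**Proof.** The Choi–Lam form [22]

$$\Psi(x,y,z,w)=x^2y^2+y^2z^2+z^2x^2+w^4-4xyzw$$

is nonnegative and is not SOS. Let $h=\theta/n$, where $0<\theta\le1$.

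(a) The form $g=\Psi(x,y,z,hw)$ has minimum 0 on $S^3$, and its maximum lies between two positive absolute constants. Suppose that $e=(0,0,0,1)$ satisfies $|l_i(e)|\ge1/(4n)$ for all $i$. We claim that $g+\theta h^4\omega$ has no certificate of order $K$ if $\theta$ is small enough in terms of $K$.

Otherwise, take a sequence of counterexamples with $\theta\to0$. Substitute $X=(hY,1)$ in the identity on the region containing $e$, and divide by $h^4$. For $|Y|<1/(4\theta)$, this gives

$$\Psi(Y,1)+\theta(1+h^2|Y|^2)^2=\sum_j\pi_j(hY,1)\,\tilde\sigma_j(Y),$$

where the $\tilde\sigma_j$ are SOS of degree at most $2K$. For fixed $Y$, the ratios $\pi_j(hY,1)/\pi_j(e)$ tend to 1, uniformly in $j$. All the terms are nonnegative, so $\sum_j\pi_j(e)\tilde\sigma_j$ converges pointwise to $\Psi(Y,1)$. The SOS cone of bounded degree is closed. Thus $\Psi$ is SOS, a contradiction.

For any arrangement, a uniformly random $e\in S^3$ satisfies all the inequalities $|l_i(e)|\ge1/(4n)$ with probability at least $1/2$, because each $l_i(e)$ has density at most $2/\pi$. By Fubini's theorem, some fixed $e$ satisfies them with probability at least $1/2$ over the arrangement. Rotate $g$ accordingly, and normalize it.

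(b) After a fixed change of variables, we may assume that $\Xi=0$, with $\omega$ replaced by another fixed positive definite form. Let $\tau$ be the midpoint of one of the intervals, and put

$$g=h^2\,\Psi\big(x,y,(w-\tau z)/h,z\big).$$

Again the minimum is 0, and the maximum lies between two positive constants. Suppose that $g+\theta h^2\omega$ is certified on this interval for a sequence with $\theta\to0$. Set $z=1$ and $\beta=\tau+hY$ in the certificate, and divide by $h^2$. The weight in (1), divided by its value at $\tau$, tends to 1. As in (a), $\Psi(x,y,Y,1)$ is a limit of sums of squares of bounded degree, which is impossible. □

### 5.2. Recovering the Pose

Theorem 2 certifies the optimal value. A rotation of matching cost can be found by an adaptive search, which needs no tilt.

Let $m(\beta)$ be the minimum of $p_4$ on the $\beta$-slice of $S^3$, computed as in [1]. Fix a tolerance $\varepsilon\Omega$, with $0<\varepsilon<1$. Starting from $[-1,1]$, bisect an interval $J=[\beta_0,\beta_1]$ whenever

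$$\gamma_J<\min\{m(\beta_0),m(\beta_1)\}-\varepsilon\Omega .$$

Do this for both orders of $z,w$, and return a minimizer on the best endpoint slice.

**Proposition 2.** *For every quartic form $p_4$, the search stops after $O(\varepsilon^{-1/7}\log(2/\varepsilon))$ SDPs, and the point it returns has cost at most $p_{\min}+\varepsilon\Omega$. For $\varepsilon=n^{-4}$, the number of SDPs is $o(n)$.*

**Proof.** The accuracy follows from the stopping rule, since the final intervals satisfy $\min_J\gamma_J\le p_{\min}$.

For the count, normalize so that $p_{\min}=0$ and $\Omega=1$. By Theorem 1 and semialgebraic choice, the slice $(p_4)_\beta$ has a Gram matrix $G(\beta)\succeq m(\beta)B_\omega(\beta)$ that is semialgebraic in $(p_4,\beta)$. It is uniformly bounded, since a positive semidefinite Gram matrix is bounded in terms of the form it represents.

A bounded number of points, including $\pm1$, cut $[-1,1]$ into intervals on which $m$ is monotone, the entries of $G$ are $C^8$, and their seventh derivatives are monotone and of constant sign. At distance $d$ from these points, $\|G^{(7)}\|\le Cd^{-7}$. This is the usual derivative estimate of tame geometry [23]. It follows by taking a seventh finite difference on the side where the derivative is larger in absolute value.

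Let $J$ be at distance $d>0$ from the cut points. The Taylor polynomial of degree six of $G$, taken at a point of $J$, is a Gram curve of $p_4$. By (12),

$$\gamma_J\ge\min_Jm-C(|J|/d)^7,$$

and the minimum is attained at an endpoint. Hence only $O(\varepsilon^{-1/7})$ intervals of each length are bisected.

Finally, the Gram curve $G(\beta_0)+\mathcal R\big((p_4)_\beta-(p_4)_{\beta_0}\big)$ shows that $\gamma_J\ge m(\beta_0)-C|J|$ for every $J$. The depth of the search is therefore $O(\log(2/\varepsilon))$. □

The intervals in this search depend on $p_4$, so Theorem 3 does not apply to it.

## 6. Conclusions and Future Work

For a quartic form on $S^3$, we have shown the following.

- With $O(n)$ pre-set SDPs of bounded size, the minimum can be certified to within $O(\Omega/n^4)$. The rate in [1] is $1/n$, and pre-set thin slices cannot do better than $1/n^2$.
- The exponent four is optimal for piecewise certificates of bounded order on hyperplane arrangements. With a single fixed tilt, the worst-case error of our algorithm is at least of order $\Omega/n^2$.

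The lower bounds are stated for general quartic forms, and they do not cover arbitrary semidefinite representations. We have not computed $C_\delta$ or the set $\mathcal G$, and we make no claim about running times. Natural next steps are explicit constants, experiments on PnP data, and the question of whether other semidefinite representations can improve the exponent in Corollary 1.

## Appendix A. Proof of Lemma 3

We use the following result; see the proof of Theorem 3 in [15], and Lemma 5.1 and Section 6.1 of [12].

*Let $g$ span an exposed ray of the cone of nonnegative quartic forms in four variables, and suppose that $g$ is not SOS. Then, in suitable real coordinates,*

$$g=qw^2+2g_3w+g_4,\qquad qg_4-g_3^2=r_1^2+r_2^2,$$

*where $q$ is a positive definite quadratic form in $x,y,z$, and $g_3,r_1,r_2,g_4$ are real forms in $x,y,z$, of degrees $3,3,3,4$.*

We show that such a $g$ is determinantal. Take $q=x^2+y^2+z^2$, and put

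$$a=x\mathbf i+y\mathbf j+z\mathbf k,\qquad P=g_3+r_1\mathbf i+r_2\mathbf j .$$

Then $|a|^2=q$, $|P|^2=qg_4$, and $qg=|qw+P|^2$. The form $q$ does not divide $P$, for otherwise $g$ would be SOS.

Identify $\mathbb H$ with the complex $2\times2$ matrices that commute with the antilinear map $\kappa(s_1,s_2)=(-\bar s_2,\bar s_1)$. The squared norm becomes the determinant, and conjugation becomes the adjugate. We have $\kappa^2=-1$ and $\det(\kappa s,\kappa s')=\overline{\det(s,s')}$.

Parameterize the complex cone $q=0$ by the quadratic map $Z(s)$ defined by

$$a(Z(s))=s\,\det(s,\cdot\,),\qquad s\in\mathbb C^2 .$$

The three coordinates of $Z$ span the binary quadratics, and $Z(\kappa s)=\overline{Z(s)}$.

The matrix $P(Z(s))$ is nonzero, has degree six, and has determinant zero. Hence

$$P(Z(s))=\alpha(s)\det(\alpha'(s),\cdot\,),$$

where $\alpha$ and $\alpha'$ are vectors of binary forms of degrees $j$ and $6-j$, and the components of $\alpha$ are coprime.

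Define $\alpha^*(s)=\kappa^{-1}\alpha(\kappa s)$. Since $P$ has quaternionic coefficients, the pair $(\alpha^*,\alpha'^*)$ factors the same matrix. Thus $\alpha^*=\lambda\alpha$ for a constant $\lambda$. From $\alpha^{**}=(-1)^{j+1}\alpha$ we get $|\lambda|^2=(-1)^{j+1}$, so $j$ is odd and $|\lambda|=1$. After rescaling the two factors, $\alpha^*=\alpha$ and $\alpha'^*=\alpha'$.

Since $j$ is odd, we can write $\alpha(s)=c(Z(s))\,s$, where $c$ is a complex matrix of ternary forms of degree $(j-1)/2$. The matrix $\kappa^{-1}c(\bar Z)\kappa$ satisfies the same equation. Averaging the two, we may take $c$ to have quaternionic coefficients. In the same way, $\alpha'(s)=\bar b(Z(s))\,s$ for a quaternionic form $b$ of degree $(5-j)/2$.

It follows that $P=cab=-c\bar ab$ on the cone $q=0$. Therefore $P=qd_0-c\bar ab$ for a quaternionic linear form $d_0$. With $d=w+d_0$, we obtain

$$qg=|qd-c\bar ab|^2,\qquad \deg b+\deg c=2 .$$

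If $c$ is constant, then $qd-c\bar ab=c\bar a\,(ac^{-1}d-b)$, and $g$ is SOS. If $b$ is constant, the factorization $(db^{-1}a-c)\,\bar ab$ leads to the same conclusion. So $b$ and $c$ are both linear. Expanding, and dividing by $q=|a|^2$, shows that $g$ is the determinant (2).

By Straszewicz's theorem ([24], Theorem 18.6), applied to a compact base of the cone of nonnegative quartics, every extreme ray is a limit of exposed rays. The SOS cone is closed, and so is the set of determinantal forms, by Lemma 2. Hence every extreme form is SOS or determinantal. The space of quartic forms has dimension 35, and Carathéodory's theorem completes the proof. □
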